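\documentclass[number]{elsarticle}
\usepackage{amsfonts,amsmath,amsthm,tikz,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\St}{\mathbb S}
\newcommand{\E}{\mathcal E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Res}{\mathcal R}
\newcommand{\Oe}{\Omega_\eps}
\newcommand{\Acc}{\mathbf A}
\newcommand{\TT}{\mathbf T}
\newcommand{\VV}{\mathbf V}
\newcommand{\WW}{\mathbf W}
\newcommand{\dd}{\mathbf d}
\newcommand{\ee}{\mathbf e}
\newcommand{\ff}{\mathbf f}
\newcommand{\nn}{\mathbf n}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vb}{\bar{\mathbf v}}
\newcommand{\ww}{\mathbf w}
\newcommand{\yy}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\pphi}{\boldsymbol\phi}
\newcommand{\xxi}{\boldsymbol\xi}
\newcommand{\Wd}{W^{1,r}_{0,\mathrm{div}}}
\DeclareMathOperator{\Div}{div}
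\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Sharp H\"older shape sensitivity of the drag at regular planar flows of shear-thinning power-law fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the drag on an obstacle in a bounded planar container filled with an incompressible power-law fluid with exponent $1<r<2$, initially at rest. If the unperturbed velocity is of class $C^3$ and the body force is square integrable and bounded near the obstacle, a deformation of size $\eps$ changes the velocity by $O(\eps)$ in $L^2$ and the drag by $O(\eps^{2(r-1)/r})$. For every such $r$ we construct an example, with an arbitrarily small force, in which the second exponent cannot be increased. In particular, the drag has no shape derivative there. In the same example the difference quotients of the drag for the approximating Carreau laws grow, along a sequence, like the zero-shear viscosity to the power $\frac12-o(1)$.
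\end{abstract}

\begin{keyword}
shape sensitivity, drag, shear-thinning fluid, H\"older continuity, counterexample
\end{keyword}
\end{frontmatter}

\section{Introduction}

Gradient methods in shape optimization require a cost function that is differentiable with respect to the domain. For the Navier--Stokes equations such results are available in the steady case \cite{BFLS} and in the time-dependent case \cite{FLUU}. Soko\l owski and Stebel \cite{SS} obtained the shape gradient of the drag for time-dependent planar flows with a nondegenerate stress of growth exponent $r\in[2,4)$; see \cite{SS2} for steady flows. They regarded the range $r<2$ as out of reach because no bound on the velocity gradient was available. The closest result known to us in that range is the shape continuity theorem of Calisti and Ne\v casov\'a \cite{CN}. It concerns a nondegenerate law in three dimensions and gives no rate.

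We show that for the pure power law with $r<2$ the differentiability theorem is false, even when the velocity is of class $C^3$, and we determine the H\"older exponent that replaces it.

Let $B\subset\R^2$ be a bounded open container and $S\subset B$ a compact obstacle, both smooth and simply connected. Put $\Omega:=B\setminus S$ and $Q:=(0,T)\times\Omega$. The velocity $\vv$ and the pressure $\pi$ satisfy
\begin{equation}\tag{$P_\delta(\Omega)$}
\begin{aligned}
\partial_t\vv+\Div(\vv\otimes\vv)-\Div\St_\delta(\D\vv)+\nabla\pi&=\ff&&\text{in }Q,\\
\Div\vv&=0&&\text{in }Q,\\
\vv&=0&&\text{on }(0,T)\times\partial\Omega,\\
\vv(0,\cdot)&=0&&\text{in }\Omega,
\end{aligned}
\end{equation}
where $\D\vv$ is the symmetric gradient and
\[
\St_\delta(A):=\big(\delta+(\delta^2+|A|^2)^{\frac{r-2}2}\big)A,\qquad 1<r<2,\quad 0\le\delta\le1.
\]
Thus $\St_0(A)=|A|^{r-2}A$ is the power law. For $\delta>0$ we have a Carreau law, which satisfies the structural hypotheses of \cite{SS} with growth exponent $2$. The drag in the direction of a unit vector $\dd$ is
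\begin{equation}\label{eq:J}
J_\delta(\Omega):=\int_0^T\int_{\partial S}(\St_\delta(\D\vv)-\pi\mathbb I)\nn\cdot\dd .
\end{equation}
We write $r':=r/(r-1)$. The optimal exponent will be $2/r'<1$.

The volume form of \eqref{eq:J} and the use of the Piola transform are taken from \cite{SS}. Our upper bound is a relative energy argument of the kind used for weak--strong uniqueness, written in the quasi-norms of \cite{BL,DE}. In the example we first construct a velocity with a badly behaved linearized viscosity and then read off the force, as K\v repela and R\r u\v zi\v cka \cite{KR} did for a different purpose. The idea that stiff regions touching at points act as a linkage comes from the theory of composites \cite{MC,Se}. Here the stiff regions are created by the flow itself, and the main task is to tune the joints so that the upper bound is attained up to an arbitrarily small power.

\subsection{Formal description of the example}

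The following description is heuristic and is not used in the proofs. A deformation of size $\eps$ supplies a relative energy of order $\eps^2$. In a zone where $\D\vv=0$, this allows a strain rate $\eps^{2/r}\ll\eps$ and a stress $\eps^{2/r'}\gg\eps$. Such a zone is almost rigid and can carry a large force. The load caused by the deformation is only of order $\eps$, however, so it has to be amplified.

We arrange the rigid zones into a compound lever. Its last plate lies close to the deformed wall and is pulled along with speed $\eps$. The plate can follow only if the obstacle moves with a much smaller speed $\alpha_0$. Since the obstacle is held fixed, the principle of virtual work predicts a force $\eps^2/\alpha_0$. A joint which turns easily also slips, and this limits the gain of one stage. If speeds are written as $\eps^{2/p}$, each of our stages halves $p-r$. With many stages $\alpha_0$ approaches $\eps^{2/r}$. Levers with more and more stages are then run in disjoint time intervals.

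Section \ref{sec:prelim} fixes the notation and Section \ref{sec:main} states the results. The relative energy inequality of Section \ref{sec:rel} is used in Section \ref{sec:upper} to prove the upper bound. The lever is constructed in Section \ref{sec:link} and estimated in Section \ref{sec:est}. The lower bound is proved in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

We write $\curl\psi:=(\partial_2\psi,-\partial_1\psi)$. The rigid motions are the curls of the elements of
\[
\Pol:=\operatorname{span}\{1,x_1,x_2,|x|^2\}.
\]
The signed distance to $\partial S$ is denoted by $\rho$. We fix $\tau\in C_c^\infty(-2,2)$ with $0\le\tau\le1$ and $\tau=1$ near $[-1,1]$.

\subsection{Structural inequalities}

For $a,s\ge0$ let $\varphi_a(s):=(a+s)^{r-2}s^2$. The quotient $\varphi_a(s)/s^r$ is nondecreasing and $\varphi_a(s)/s^2$ is nonincreasing. We have $\varphi_a(s+t)\le4\varphi_a(s)+4\varphi_a(t)$ and
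\begin{equation}\label{eq:phi}
\varphi_a(s)\le a^{r-p}s^p\quad(r\le p\le2),\qquad s^r\le a^r+2\varphi_a(s).
\end{equation}
Distinguishing the cases $t\le\lambda s$ and $t>\lambda s$ gives Young's inequality
\begin{equation}\label{eq:young}
\frac{\varphi_a(s)}s\,t\le\lambda\varphi_a(s)+\max\{\lambda^{-1},\lambda^{1-r}\}\varphi_a(t),\qquad\lambda>0,
\end{equation}
in which either coefficient can be made small. For $\hat\St_\delta(A):=\St_\delta(A)-\delta A$ we recall from \cite{AF,DE} that
\begin{equation}\label{eq:mono}
\begin{aligned}
(\hat\St_\delta(A+X)-\hat\St_\delta(A)):X&\ge c\,\varphi_{\delta+|A|}(|X|),\\
|\hat\St_\delta(A+X)-\hat\St_\delta(A)|\,|X|&\le C\varphi_{\delta+|A|}(|X|),
\end{aligned}
\end{equation}
with constants depending only on $r$.

\begin{lemma}\label{lem:alg}
Let $A,X,Y$ be symmetric matrices with $|A|,|Y|\le M$, let $\gamma>0$, and write $\varphi=\varphi_{|A|}$. Then
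\begin{itemize}
\item[(i)] $(\St_\delta(A+X)-\St_0(A)):X\ge c\,\varphi(|X|)-C\delta^r$,
\item[(ii)] $|\St_\delta(A+X)-\St_0(A)|\,|Y|\le\gamma\varphi(|X|)+C_\gamma(\varphi(|Y|)+\delta^r)$.
\end{itemize}
The constants depend only on $r$, $M$ and, where indicated, $\gamma$.
\end{lemma}
\begin{proof}
The stress difference equals $\hat\St_\delta(A+X)-\hat\St_\delta(A)+\delta X+E$, where $E:=\St_\delta(A)-\St_0(A)$. For $\delta>0$ we have
\[
|E|+\delta|Y|\le C\delta(\delta+|A|)^{r-2}=C\varphi(\delta)/\delta,\qquad\varphi(\delta)\le\delta^r.
\]
Considering $|X|\ge\delta$ and $|X|<\delta$ separately, we also find
\[
\tfrac12\varphi(|X|)-\delta^r\le\varphi_{\delta+|A|}(|X|)\le\varphi(|X|).
\]
Both claims now follow from \eqref{eq:mono} and \eqref{eq:young}.
\end{proof}

\subsection{Weak solutions and their drag}

Let $\ff\in L^\infty(0,T;L^2(B))$. For $\vv\in C_w([0,T];L^2(\Omega))\cap L^r(0,T;\Wd(\Omega))$ and a Lipschitz solenoidal field $\pphi$ on $\overline Q$ put
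\begin{multline*}
F^t(\pphi):=\int_\Omega\vv(t)\cdot\pphi(t)\\
+\int_0^t\int_\Omega\big[(\St_\delta(\D\vv)-\vv\otimes\vv):\nabla\pphi-\vv\cdot\partial_t\pphi-\ff\cdot\pphi\big].
\end{multline*}
We call $\vv$ a \emph{weak solution} of $(P_\delta(\Omega))$ if, for every $t\in[0,T]$, we have $F^t(\pphi)=0$ whenever $\pphi$ vanishes on $\partial\Omega$, and
\begin{equation}\label{eq:energy}
\frac12\|\vv(t)\|_2^2+\int_0^t\int_\Omega\St_\delta(\D\vv):\D\vv\le\int_0^t\int_\Omega\ff\cdot\vv .
\end{equation}
For $\delta>0$ there is exactly one weak solution \cite{La,Li}. For $\delta=0$, existence in dimension $n$ is proved in \cite{DRW} for $r>2n/(n+2)$, hence for all $r>1$ in the plane. Inequality \eqref{eq:energy} is inherited from the approximations by lower semicontinuity. We do not assume uniqueness: all statements below hold for every choice of weak solutions.

The drag up to time $t$ is $J^t_\delta(\Omega):=F^t(\xxi)$, where $\xxi=\xxi(x)$ is Lipschitz and solenoidal, $\xxi=\dd$ on $\partial S$ and $\xxi=0$ on $\partial B$. It does not depend on $\xxi$, and $J_\delta:=J_\delta^T$ agrees with \eqref{eq:J} for regular solutions. If such a field is defined on $\overline B$ and equals $\dd$ in a neighbourhood of $S$, we call it a \emph{lifting}. We fix one smooth lifting $\xxi_0$.

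\subsection{Perturbed domains}

Let $\TT\in C^2(\R^2,\R^2)$ vanish near $\partial B$. For small $\eps\ge0$ set $\yy(x):=x+\eps\TT(x)$, $S_\eps:=\yy(S)$ and $\Oe:=B\setminus S_\eps$. Problem $(P_\delta(\Oe))$ has the same force $\ff$, and $\vb$ denotes any of its weak solutions.

For a Lipschitz field $\vv$ define the relative energy
\[
\E_\vv(\zz):=\int_{\Oe}\varphi_{|\D\vv|}(|\D\zz|).
\]
H\"older's inequality gives $\|\D\zz\|_r^2\le\E_\vv(\zz)(\|\D\vv\|_r+\|\D\zz\|_r)^{2-r}$. The Korn and Sobolev inequalities hold in $\Oe$ uniformly for small $\eps$. Hence, if $\zz=0$ on $\partial B$,
\begin{equation}\label{eq:korn}
\min\{\|\zz\|_{1,r}^2,\|\zz\|_{1,r}^r\}\le C\E_\vv(\zz),\qquad\|\zz\|_2\le C\|\zz\|_{1,r},
\end{equation}
where $C$ depends on $\vv$ only through a bound for $\|\D\vv\|_\infty$.

\section{Main results}\label{sec:main}

Regularity is required only of the unperturbed flow.

\begin{assumption}\label{asm}
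The force $\ff\in L^\infty(0,T;L^2(B))$ is bounded on $(0,T)\times\Nb$, where $\Nb$ is a neighbourhood of $\partial S$. Problem $(P_0(\Omega))$ has a weak solution $\vv\in C^3(\overline Q)$.
\end{assumption}

\begin{theorem}\label{th:upper}
Let $1<r<2$ and let Assumption \ref{asm} hold. There are $C,\eps_0>0$ such that, for $0\le\eps\le\eps_0$ and $0\le\delta\le1$, every weak solution $\vb$ of $(P_\delta(\Oe))$ satisfies
\begin{align*}
\sup_{t}\|\vb(t)-\vv(t)\|_{2,\Omega\cap\Oe}&\le C(\eps+\delta^{r/2}),\\
|J_\delta(\Oe)-J_0(\Omega)|&\le C(\eps^{2/r'}+\delta^{r-1}).
\end{align*}
The constants depend on $\vv$ and $\ff$ only through $\Nb$ and bounds for the norms in Assumption \ref{asm}.
\end{theorem}

The case $\eps=\delta=0$ shows that $\vv$ is the only weak solution of $(P_0(\Omega))$.

For the example we use the following geometry. The container is the disc $\{|x|<10\}$. The obstacle is the square $[-4,4]\times[-8,0]$, smoothly rounded within distance $1$ of its vertices. Further,
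\begin{equation}\label{eq:geom}
\dd:=\ee_1,\qquad\TT(x):=\tau(x_1)\tau(x_2)\ee_2,\qquad\Nb:=\{|\rho|<1\}.
\end{equation}
Thus $S_\eps$ is $S$ with the bump $0\le x_2\le\eps\tau(x_1)$ on its upper side, and $\Oe\subset\Omega$. We call an integer $m\ge0$ \emph{admissible} if $r>2-\frac2{m+3}$.

\begin{theorem}\label{th:lower}
Let $1<r<2$ and $T>0$, and take the geometry just described. There are a force $\ff$, vanishing in $S$, and a sequence $\eps_k\searrow0$ with the following properties.
\begin{itemize}
\item[(i)] Assumption \ref{asm} holds. The force belongs to $C^1([0,T];L^q(\Omega))$ for some $q>2$, to $C^1([0,T]\times\overline{\Nb\cap\Omega})$, and to $C^m(\overline Q)$ for every admissible $m$. These norms and $\|\vv\|_{C^3(\overline Q)}$ can be made arbitrarily small.
\item[(ii)] For $0\le\delta\le\delta_k:=\eps_k^{\frac2r+\frac2{k(r-1)}}$ and every choice of weak solutions,
\[
J_\delta(\Omega_{\eps_k})-J_\delta(\Omega)\ge\eps_k^{\frac2{r'}+\frac1k}.
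\]
\end{itemize}
\end{theorem}

The force is continuous if $r>\frac43$, of class $C^1$ if $r>\frac32$, and of any prescribed finite smoothness if $r$ is close enough to $2$. Combining the two theorems gives the following.

\begin{corollary}\label{cor}
For the data of Theorem \ref{th:lower}:
\begin{itemize}
\item[(i)] The bound $|J_0(\Oe)-J_0(\Omega)|=O(\eps^\theta)$ holds if and only if $\theta\le2/r'$. In particular, $J_0$ has no finite derivative in the direction $\TT$.
\item[(ii)] For small $\delta>0$, the quantity
\[
L(\delta):=\sup_{\delta^{r/2}\le\eps\le\eps_0}\frac{|J_\delta(\Oe)-J_\delta(\Omega)|}\eps
\]
satisfies $L(\delta)\le C\delta^{-\frac{2-r}2}$, and $L(\delta_k)\ge\delta_k^{-\frac{2-r}2+o(1)}$ as $k\to\infty$.
\end{itemize}
\end{corollary}

Part (ii) is a lower bound within the class of laws treated in \cite{SS}. The zero-shear viscosity is $\nu_0=\delta+\delta^{r-2}$. Even for one fixed small force, a Lipschitz bound for $\eps\mapsto J_\delta(\Oe)$ cannot involve a power of $\nu_0$ below $\frac12$.

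\section{The relative energy inequality}\label{sec:rel}

Let Assumption \ref{asm} hold. Write $\vv=\curl\psi$ with $\psi=0$ on $\partial S$, and extend $\psi$ in $x$ by a higher order reflection and a cut-off. Then $\vv$ is a solenoidal $C^3$ field with compact support in $[0,T]\times\R^2$, and $\vv(0)=0$. Put
\begin{gather*}
\Acc(\ww):=\partial_t\ww+(\ww\cdot\nabla)\ww,\\
\Res(\pphi):=\int_{\Oe}\big[(\Acc(\vv)-\ff)\cdot\pphi+\St_0(\D\vv):\D\pphi\big].
\end{gather*}
The comparison field in the next lemma is allowed to move the obstacle. This brings the drag into the inequality.

\begin{lemma}\label{lem:rel}
Let $\ww$ be Lipschitz and solenoidal on $[0,T]\times\overline{\Oe}$, with $\ww=0$ on $\partial B$ and $\ww=U\dd$ on $\partial S_\eps$ for a constant $U$. Suppose that $|\D\vv|,|\D(\ww-\vv)|\le M$ in $(0,T)\times\Oe$. Then $\uu:=\vb-\ww$ satisfies, for every $t$,
\begin{multline}\label{eq:rel}
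\frac12\|\uu(t)\|_2^2+c_1\int_0^t\E_\vv(\vb-\vv)\\
\le C_1\int_0^t\big(\E_\vv(\ww-\vv)+\delta^r\big)-UJ^t_\delta(\Oe)-\int_0^t\Res(\uu)+\frac12\|\ww(0)\|_2^2\\
+\int_0^t\big(\|\nabla\ww\|_\infty\|\uu\|_2^2+\|\Acc(\ww)-\Acc(\vv)\|_2\|\uu\|_2\big),
\end{multline}
where $c_1,C_1>0$ depend only on $r$ and $M$.
\end{lemma}
\begin{proof}
Since $\ww-U\xxi_0$ is a test function, the functional $F^t$ of $\vb$ satisfies $F^t(\ww)=UJ^t_\delta(\Oe)$. Subtract this from \eqref{eq:energy} for $\vb$ and use the identities
\begin{gather*}
\frac12\|\ww(t)\|_2^2-\frac12\|\ww(0)\|_2^2=\int_0^t\int_{\Oe}\ww\cdot\partial_t\ww,\\
\int_{\Oe}\vb\otimes\vb:\nabla\ww=\int_{\Oe}(\vb\cdot\nabla)\ww\cdot\uu .
\end{gather*}
The result is
\begin{multline*}
\frac12\|\uu(t)\|_2^2+\int_0^t\int_{\Oe}(\St_\delta(\D\vb)-\St_0(\D\vv)):\D\uu\le\frac12\|\ww(0)\|_2^2-UJ^t_\delta(\Oe)\\
-\int_0^t\Res(\uu)-\int_0^t\int_{\Oe}\big[(\uu\cdot\nabla)\ww+\Acc(\ww)-\Acc(\vv)\big]\cdot\uu .
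\end{multline*}
It remains to apply Lemma \ref{lem:alg} with $A=\D\vv$, $X=\D(\vb-\vv)$ and $Y=\D(\ww-\vv)$.
\end{proof}

\section{Shape stability}\label{sec:upper}

This section proves Theorem \ref{th:upper}. Cutting off $\TT$ away from $\partial S$ does not change $\Oe$. We may therefore assume that $\TT$ is supported in a part of $\Nb\cap B$ where $\rho$ is smooth. If $\eps=0$ we take $\ww=\vv$, and the next two subsections are not needed.

\subsection{The comparison field}

Transporting $\vv$ by $\yy$ could cost an energy of order $\eps^r$ in zones of rigid motion. We transport it only in a layer adapted to the shear rate. Put
\[
\ell:=\big(|\D\vv|^2+(1+\|\TT\|_\infty)^2\eps^2\big)^{1/2},\qquad\omega:=\tau(\rho/\ell),\qquad\zeta:=\psi\circ\yy^{-1}-\psi,
\]
and $\ww:=\vv+\curl(\omega\zeta)$. Near $\partial S_\eps$ we have $\omega=1$, so $\ww=0$ on $\partial\Oe$. Also $\ww(0)=0$.

Let $\partial$ stand for any first derivative in $(t,x)$. From $|\partial\ell|\le C$ and $|\partial^2\ell|\le C/\ell$ we get $|\partial^i\omega|\le C\ell^{-i}$ for $i\le2$. On $\partial S$ we have $\vv=\partial_t\vv=0$ and, by incompressibility, $|\nabla\vv|=\sqrt2|\D\vv|$. Consider a point with $|\rho|\le2\ell$. At the nearest point of $\partial S$ it holds that $|\D\vv|\le C\ell$. Hence, within distance $C\ell$ of the given point,
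\[
|\nabla\vv|+|\partial_t\vv|\le C\ell,\qquad|\vv|\le C\ell^2.
\]
As $\eps\le\ell$, at the given point we obtain
\[
|\zeta|\le C\eps\ell^2,\qquad|\partial\zeta|\le C\eps\ell,\qquad|\partial\nabla\zeta|\le C\eps.
\]
Thus $\ww-\vv$ and its first derivatives are $O(\eps)$, and they vanish where $|\rho|>2\ell$. Since $r>1$, it follows that
\begin{equation}\label{eq:corr}
\|\Acc(\ww)-\Acc(\vv)\|_\infty\le C\eps,\qquad\E_\vv(\ww-\vv)\le C\eps^2\int_B|\rho|^{r-2}\le C\eps^2 .
\end{equation}

\subsection{Estimate of the residual}

Let $\pphi\in\Wd(\Oe)$, extended by zero. Its Piola transform
\[
\tilde\pphi:=(\det\nabla\yy)(\nabla\yy)^{-1}\pphi\circ\yy
\]
belongs to $\Wd(\Omega)$ and equals $\pphi$ outside $\Nb$. Moreover,
\[
\|\tilde\pphi-\pphi\|_1+\|\D\tilde\pphi-(\D\pphi)\circ\yy\|_1\le C\eps\|\pphi\|_{1,r}.
\]
Subtracting the equation for $\vv$ tested with $\tilde\pphi$, and changing variables, we get for a.e.\ $t$
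\[
|\Res(\pphi)|\le C\eps\|\pphi\|_{1,r}+\int_{\Oe}|\St_0((\D\vv)\circ\yy^{-1})-\St_0(\D\vv)|\,|\D\pphi| .
\]
By Taylor's formula, $X:=(\D\vv)\circ\yy^{-1}-\D\vv$ satisfies $|X|\le C\eps|\nabla\D\vv|+C\eps^2$. Every component $e$ of $\D\vv$ satisfies
\[
(r-1)\int_{\{e\ne0\}}|e|^{r-2}|\nabla e|^2\le\int_{\R^2}|e|^{r-1}|\Delta e|\le C.
\]
To see this, integrate $(e^2+s)^{(r-2)/2}e\,\Delta e$ by parts and let $s\searrow0$. Since $\nabla e=0$ a.e.\ on $\{e=0\}$, \eqref{eq:phi} gives
\[
\int_{\Oe}\varphi_{|\D\vv|}(|X|)\le C(\eps^2+\eps^{2r})\le C\eps^2.
\]
Using \eqref{eq:young}, \eqref{eq:mono}, \eqref{eq:korn} and $r'>2$, we conclude that for every $\gamma>0$
\begin{equation}\label{eq:res}
|\Res(\pphi)|\le\gamma\E_\vv(\pphi)+C_\gamma\eps^2 .
\end{equation}

\subsection{Estimates of the velocity and the drag}

Insert \eqref{eq:corr} and \eqref{eq:res} into \eqref{eq:rel} with $U=0$. For small $\gamma$, Gronwall's inequality yields
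\begin{equation}\label{eq:stab}
\sup_t\|\vb-\vv\|_{2,\Oe}^2+\int_0^T\E_\vv(\vb-\vv)\le C\mu^2,\qquad\mu:=\eps+\delta^{r/2}.
\end{equation}
This proves the first estimate of Theorem \ref{th:upper}. The second is the case $p=r$, $\xxi=\xxi_0$ of the following lemma, in which
\[
\Delta^t:=J_\delta^t(\Oe)-J_0^t(\Omega).
\]

\begin{lemma}\label{lem:drag}
Let $p\in[r,2]$, and let $\xxi$ be a lifting such that $|\D\vv|^{r-p}$ is integrable over $(t',t'')\times\{\D\xxi\ne0\}$. Then $|\Delta^{t''}-\Delta^{t'}|\le C\mu^{2/p'}$ for small $\eps$. The constants depend on the quantities in Theorem \ref{th:upper}, on $\xxi$ and on this integral.
\end{lemma}
\begin{proof}
The symmetric difference of $\Omega$ and $\Oe$ has area $O(\eps)$. On it $\vv$ and $\ff$ are bounded and $\xxi=\dd$. By \eqref{eq:stab},
\[
|\Delta^{t''}-\Delta^{t'}|\le C\mu+\int_{t'}^{t''}\int_{\Oe}|\St_\delta(\D\vb)-\St_0(\D\vv)|\,|\D\xxi| .
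\]
Apply Lemma \ref{lem:alg}(ii) with $Y=\mu^{2/p}\D\xxi$. By \eqref{eq:phi} and \eqref{eq:stab}, the integral is at most $C\mu^{2-2/p}$.
\end{proof}

\section{Construction of the lever}\label{sec:link}

From now on the geometry is that of Theorem \ref{th:lower}. An integer $m\ge0$ is admissible exactly when $m+1<2(r-1)/(2-r)$. We can therefore fix $\beta$ and $q>2$ such that
\begin{equation}\label{eq:beta}
2<\beta<\frac2{2-r},\qquad q\big(1-\beta(r-1)\big)<2,
\end{equation}
and $\beta(r-1)>m+1$ for all admissible $m$. For a lever with $N\ge1$ stages we put
\[
p_j:=r+2^{j-N}(2-r),\qquad\alpha_j:=\eps^{2/p_j},\qquad\beta_j:=2^{N-j}\beta\qquad(0\le j\le N).
\]
Note that $\alpha_N=\eps$ and $\alpha_{j-1}=o(\alpha_j)$ as $\eps\to0$. This section and the next prove the following statement, which does not involve time.

\begin{proposition}\label{prop}
Let $N\ge1$ and $\Lambda>0$. There is $c_0>0$ such that, for all sufficiently small $\eps$, there are solenoidal fields $\VV$ on $\Omega$ and $\WW$ on $\Oe$ with these properties.
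\begin{itemize}
\item[(a)] $\VV=0$ on $\partial\Omega$. Uniformly in $\eps$, the field $\VV$ is bounded in $C^3(\overline\Omega)$, the stress $\St_0(\D\VV)$ is bounded in $W^{1,q}(\Omega)\cap C^2(\overline{\Nb\cap\Omega})$, and both are bounded in $C^{m+1}(\overline\Omega)$ for admissible $m$.
\item[(b)] $\WW=0$ on $\partial B$ and $\WW=-\alpha_0\dd$ on $\partial S_\eps$. Moreover, $\|\WW-\VV\|_{1,\infty}=O(\eps)$ and $\E_\VV(\WW-\VV)\le c_0\eps^2$.
\item[(c)] There is a lifting $\xxi$ such that $|\D\VV|^{r-p_0}$ is integrable over $\{\D\xxi\ne0\}$.
\item[(d)] $\E_\VV(\pphi-\VV)\ge\Lambda c_0\eps^2$ for every $\pphi\in\Wd(\Oe)$.
\end{itemize}
\end{proposition}

\subsection{Zeros of the shear rate}

Put $\Hs\psi:=\partial_1^2\psi-\partial_2^2\psi+2i\partial_1\partial_2\psi$. This complex number encodes the matrix $\D\curl\psi$, and $|\Hs\psi|=\sqrt2|\D\curl\psi|$. If $\psi=e^{\lambda(\log R)}\Theta(\vartheta)$ in polar coordinates $(R,\vartheta)$, then
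\begin{equation}\label{eq:polar}
\Hs\psi=e^{2i\vartheta}R^{-2}e^\lambda\big[(\lambda'^2-2\lambda'+\lambda'')\Theta-\Theta''+2i(\lambda'-1)\Theta'\big].
\end{equation}
Zeros of $\Hs\psi$ can make the stress irregular. They are harmless if $\psi$ is smooth and, locally,
\begin{equation}\label{eq:flat}
|\nabla^l\Hs\psi|\le C_{l,\gamma}|\Hs\psi|^{1-\gamma}\qquad\text{for all }l\ge1,\ \gamma\in(0,1).
\end{equation}
Indeed, the chain rule then bounds the derivatives of order $l$ of $\St_0(\D\curl\psi)$ by $C|\Hs\psi|^{r-1-l\gamma}$. They tend to zero at the zero set, so the stress is of class $C^\infty$.

\begin{lemma}\label{lem:zeros}
Let $O\subset\R^2$ be open, let $\psi\in C^\infty(O)$, and suppose that $\{\Hs\psi=0\}$ is compact in $O$. One can add to $\psi$ an element of $C_c^\infty(O)$, arbitrarily small in $C^2$, so that afterwards $\Hs\psi$ has finitely many zeros and $\St_0(\D\curl\psi)\in C^\infty(O)$.
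\end{lemma}
\begin{proof}
By Sard's theorem $\Hs\psi$ has arbitrarily small regular values $c$. Take a harmonic quadratic form $\chi$ with $\Hs\chi=c$, multiply it by a fixed cut-off equal to $1$ near the zero set, and subtract the product from $\psi$. For small $c$ the new zeros lie where the cut-off is identically $1$. They are nondegenerate and finite in number.

Let $z$ be a complex coordinate centred at one of them. Modulo $\Pol$,
\[
\psi=\operatorname{Re}(a_3z^3)+\operatorname{Re}(a_1z^2\bar z)+O(|z|^4),\qquad\Hs\psi=12\bar a_3\bar z+4\bar a_1z+O(|z|^2).
\]
Nondegeneracy means $3|a_3|\ne|a_1|$. We make three changes in successively smaller discs.

First, cut off the remainder near $0$. This alters $\Hs\psi$ by $O(|z|^2)$ and creates no zeros.

Second, take the cubic term with the smaller contribution to $\Hs\psi$. For $R<R_0$ multiply it by $\tau(\gamma\log(R_0/R))$. Differentiating this factor produces errors $O(\gamma|z|)$ in $\Hs\psi$, so for small $\gamma$ no zeros are created. Near $0$ we are left with a nonzero multiple of $R^3\cos(l\vartheta-\vartheta_0)$, where $l\in\{1,3\}$.

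Third, replace $R^3$ by $e^{\lambda(\log R)}$. Here $\lambda(s)=3s+\lambda_0(s-s_0)$, the number $s_0$ is very negative, and $\lambda_0$ is a fixed smooth function with
\[
\lambda_0=0\text{ on }[0,\infty),\qquad-1\le\lambda_0''\le0,\qquad\lambda_0''=-1\text{ on }(-\infty,-1].
\]
As $\lambda'\ge3$, formula \eqref{eq:polar} gives $|\Hs\psi|\ge cR^{-2}e^\lambda$. The factor $e^\lambda$ decays faster than any power of $R$, while each derivative costs at most a factor $C|\log R|/R$. So $\psi$ is smooth and \eqref{eq:flat} holds.

All three changes have second derivatives $O(|z|)$, so they are small in $C^2$.
\end{proof}

\subsection{The rigid zones}

Let $b:=1/N$ and
\[
M_j:=(-7+jb,\,1-jb),\qquad X_j:=M_j-\tfrac b2\ee_2,\qquad M_j':=M_j-\tfrac b2\ee_1 .
\]
The \emph{skeleton} is the union of $\partial B$ and the following polygonal lines (Figure \ref{fig}):
\begin{itemize}
\item a ceiling, going from $(-6,2)$ to the left until it meets $\partial B$;
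\item a vertical segment from $X_j$ to the ceiling, for $0\le j\le N$;
\item a step from $X_{j-1}$ to $X_j$, going right by $b/2$, down by $b$ through $M_j'$, and right by $b/2$, for $1\le j\le N$;
\item a post with vertices $X_0$, $(-7,-4)$, $(-4,-4)$, which ends on $\partial S$;
\item a tail with vertices $X_N$, $(-5,-b/2)$, $(-5,1)$, $(3,1)$.
\end{itemize}
The \emph{hinges of order $j$} are the points $M_j\pm\frac b4\ee_2$ and, if $j\ge1$, the points $M_j'\pm\frac b4\ee_2$. They lie on vertical segments and outside $\overline\Nb$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\begin{scope}
\clip(-4.2,-4.5)rectangle(4.2,0.5);
\filldraw[fill=gray!20,rounded corners=12pt](-4,-8)rectangle(4,0);
\end{scope}
\draw[thick](-8,2)--(-6,2) (-7,2)--(-7,-4)--(-4,-4) (-6.5,2)--(-6.5,.25) (-6,2)--(-6,-.25);
\draw[thick](-7,.75)--(-6.75,.75)--(-6.75,.25)--(-6.25,.25)--(-6.25,-.25)--(-5,-.25)--(-5,1)--(3,1);
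\foreach \x/\y in {-7/1,-6.75/.5,-6.5/.5,-6.25/0,-6/0}
{\filldraw[fill=white](\x,\y+.125)circle(.05);\filldraw[fill=white](\x,\y-.125)circle(.05);}
\draw[dashed](-1,0)--(-1,1) (1,0)--(1,1);
\node at(0,.5){$G$};\node at(0,-2){$S$};\node at(-3,1.3){$K_N$};
\node at(-6.6,-2.5){$K_0$};\node at(-7.5,2.3){$K_*$};
\end{tikzpicture}
\caption{Part of the skeleton for $N=2$. Circles mark the hinges.}\label{fig}
\end{figure}

Thicken the skeleton to a thin closed set $Z\subset\overline\Omega$ which, near each hinge $P$, coincides with the double sector $|x_1-P_1|\le|x_2-P_2|$. Elsewhere $\partial Z\cap\Omega$ is taken smooth. The set $Z$ meets $\partial S$ only at the foot of the post. It is a horizontal strip there, and also along the part of the tail above $[-2,2]$, where its lower side has height $H\in(0,1)$. Put
\[
O:=\Omega\setminus Z,\qquad G:=(-1,1)\times(0,H).
\]

Removing the hinges splits $Z$ into \emph{bodies}, whose interiors are Lipschitz domains. These are the frame $K_*\supset\partial B$, the plates $K_j\ni X_j$, and the links. The link with midpoint $M_j$ joins $K_*$ to $K_j$. The link with midpoint $M_j'$ joins $K_{j-1}$ to $K_j$. The post belongs to $K_0$ and the tail to $K_N$.

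\subsection{The stream function}

Set $\psi=0$ on $Z$. In $O$, close to $\partial O$, we prescribe:
\begin{itemize}
\item[(S1)] $\psi=R^{\beta_j+2}\exp(-1/\cos2\vartheta)$ near a hinge of order $j$, in polar coordinates centred there;
\item[(S2)] $\psi=\rho^2e^{-1/s}$ near the two corners at the foot of the post, where $s$ is the distance to $K_0$;
\item[(S3)] $\psi=e^{-1/\sigma}$ along the rest of $\partial Z\cap\Omega$, where $\sigma$ is smooth, positive in $O$, and vanishes on $\partial Z$ with nonzero gradient;
\item[(S4)] $\psi=\kappa\rho^2$ along the rest of $\partial S\cap\partial O$, where $\kappa>0$ is smooth and equals $\frac12$ near $[-2,2]\times\{0\}$.
\end{itemize}
At boundary points other than the vertices, (S1) and (S2) are of the form (S3) or (S4). The prescriptions can thus be matched by interpolating $\sigma$ and $\kappa$.

In each case $\Hs\psi\ne0$ in $O$ near $\partial O$. For (S1), the imaginary part of the bracket in \eqref{eq:polar} vanishes only at $\vartheta=0,\pi$. There $\Theta''\le0$, so the real part is positive. For (S2), with $t=\rho/s^2$,
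\[
|\Hs\psi|=e^{-1/s}\,|t^2(1-2s)-2+4it|\ge e^{-1/s}.
\]
For (S3) we have $|\Hs\psi|=e^{-1/\sigma}\sigma^{-4}(|\nabla\sigma|^2+O(\sigma))$, and for (S4) we have $|\Hs\psi|=2\kappa+O(\rho)$. These formulas also give \eqref{eq:flat} in the cases (S2) and (S3).

Extend $\psi$ smoothly to $O$ and apply Lemma \ref{lem:zeros}. Next, choose for every body $K$ a function $\omega_K$, smooth on $\overline\Omega$ except at the hinges, such that:
\begin{itemize}
\item[(C1)] $\omega_K=1$ near $K$, $\omega_K=0$ near the other bodies, and $\omega_K$ is constant near each zero of $\Hs\psi$ in $O$;
\item[(C2)] near a hinge, the functions of the two adjacent bodies depend only on $\vartheta$ and add up to $1$, while the others vanish;
\item[(C3)] near $\partial S$, $\omega_{K_0}=1$ and $\omega_{K_N}=\tau(x_1)\tau(x_2)$, while the others vanish;
\item[(C4)] near $\overline G$, $\omega_{K_N}=1$, and $\omega_K=0$ for $K\ne K_0,K_N$.
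\end{itemize}
These local prescriptions are compatible, so such functions exist. They need not add up to $1$ away from the hinges.

\subsection{Two adjustments}

We first narrow the gap between $K_N$ and the obstacle. Let $h\in(0,1)$ be a parameter, to be fixed in Section \ref{sec:fixed} independently of $\eps$. Put $\lambda(x_1):=1-(1-h)\tau(2x_1)$. In $G$ replace $\psi$ by
\[
\lambda^2\psi(x_1,x_2/\lambda)\quad\text{for }x_2<\lambda H,\qquad0\quad\text{for }x_2\ge\lambda H,
\]
and add the second region to $K_N$. This preserves (S3) and (S4). The second derivatives remain bounded independently of $h$, since each differentiation costs at most a factor $C/\lambda$. Apply Lemma \ref{lem:zeros} in $G\cap\{x_2<\lambda H\}$, with a change of $C^2$ norm at most $1$. Then modify $\omega_{K_0}$ inside $G$ so that (C1) and (C3) hold again. Nothing outside $G$ depends on $h$.

We now lower the link at $M_j'$ by
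\begin{equation}\label{eq:eta}
\eta_j:=\frac{b\,\alpha_{j-1}}{\alpha_j-\alpha_{j-1}},\qquad1\le j\le N.
\end{equation}
Choose a fixed cut-off $\theta_j$ equal to $1$ near the closure of this link. The supports are disjoint and avoid $\partial B$, $\overline\Nb$, the other links and the isolated zeros of $\Hs\psi$. Transport $\psi$, the bodies, the hinges and the functions $\omega_K$ by the diffeomorphism
\[
x\mapsto x-\sum_j\eta_j\theta_j(x)\ee_2,
\]
keeping the same notation. In particular, now $M_j'=M_j-\frac b2\ee_1-\eta_j\ee_2$. The diffeomorphism is a translation near each hinge and tends to the identity in $C^\infty$ as $\eps\to0$. Hence (S1)--(S4) and (C1)--(C4) persist with uniform bounds, and $\Hs\psi$ acquires no new zeros.

Define $\VV:=\curl\psi$. Both $\VV$ and $\St_0(\D\VV)$ are smooth on $\overline\Omega$ away from the hinges, uniformly in $\eps$. Near a hinge of order $j$ they are homogeneous of degrees $\beta_j+1$ and $\beta_j(r-1)$, respectively. Since $\beta_j\ge\beta$, the choice of $\beta$ and $q$ gives Proposition \ref{prop}(a). Also, $\|\D\VV\|_\infty$ is bounded independently of $h$ and $\eps$.

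Let $\Gamma$ be the union of the supports of the gradients $\nabla\omega_K$. By (C1), (C2), (S4), homogeneity and compactness, on $\Gamma$ we have
\begin{equation}\label{eq:soft}
|\D\VV|\ge cR^{\beta_j}\ \text{ near hinges of order }j,\qquad|\D\VV|\ge c\ \text{ elsewhere}.
\end{equation}
Here $c>0$ is independent of $\eps$. Outside $G$ it is also independent of $h$.

\section{Estimates for the lever}\label{sec:est}

\subsection{The moving obstacle}

We assign a polynomial $\chi_K\in\Pol$ to each body. For the frame and the plates let
\[
\chi_{K_*}:=0,\qquad\chi_{K_j}:=-\alpha_j(x-M_j)\cdot\ee_2 .
\]
In particular $\chi_{K_N}=-\eps x_2$. The choice \eqref{eq:eta} gives
\[
\chi_{K_j}-\chi_{K_{j-1}}=-(\alpha_j-\alpha_{j-1})(x-M_j')\cdot\ee_2 .
\]
Consider a link with midpoint $M$ and hinges $P^\pm=M\pm\frac b4\ee_2$ of order $j$, attached at these hinges to the bodies $K^\pm$. We have found that
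\[
\chi_{K^-}-\chi_{K^+}=cb\,(x-M)\cdot\ee_2=c\big(|x-P^-|^2-|x-P^+|^2\big),\qquad|c|\le\alpha_j/b.
\]
Assign $\chi_{K^+}-c|x-P^+|^2$ to this link. Then at each hinge $P$ of order $j$ the polynomials of the two adjacent bodies differ by a multiple of $|x-P|^2$, with coefficient $O(\alpha_j)$. Define
\[
\zeta:=\sum_K\omega_K\chi_K,\qquad\WW:=\VV+\curl\big(\zeta+\tfrac12\eps^2\omega_{K_0}\omega_{K_N}^2\big).
\]

Near $\partial B$ we have $\WW=0$. By (S4) and (C3), the stream function of $\WW$ equals
\[
\chi_{K_0}+\tfrac12\big(x_2-\eps\tau(x_1)\big)^2
\]
near $[-2,2]\times\{0\}$, and $\chi_{K_0}+\psi$ near the rest of $\partial S$. Thus $\WW=-\alpha_0\dd$ on $\partial S_\eps$ for small $\eps$.

By (C2), $\|\WW-\VV\|_{1,\infty}=O(\eps)$, and $|\D(\WW-\VV)|\le C\alpha_j$ near a hinge of order $j$. Moreover, $\D(\WW-\VV)=0$ outside $\Gamma$. On the part of $\Gamma$ near such a hinge, \eqref{eq:phi} and \eqref{eq:soft} bound the integrand of $\E_\VV(\WW-\VV)$ by
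\[
C\alpha_j^{p_j}R^{-\beta_j(p_j-r)}=C\eps^2R^{-\beta(2-r)},
\]
which is integrable by \eqref{eq:beta}. On the rest of $\Gamma\setminus G$ the integrand is at most $C\eps^2$. These constants do not depend on $h$. In $G$, condition (C4) gives $|\D(\WW-\VV)|\le C_h\alpha_0$, so the contribution of $G$ is $O(\alpha_0^2)=o(\eps^2)$. This proves (b) with a constant $c_0$ that is \emph{independent of $h$}.

For (c) take
\[
\xxi:=-\alpha_0^{-1}\curl\big(\zeta-\omega_{K_0}\omega_{K_N}\chi_{K_N}\big),
\]
extended by $\dd$ to $S$. This is a lifting by (C3), and $\D\xxi=0$ outside $\Gamma$. The integrability follows from \eqref{eq:soft}, since $\beta_j(p_0-r)\le\beta(2-r)<2$.

\subsection{The fixed obstacle}\label{sec:fixed}

We turn to (d). Suppose that $\pphi\in\Wd(\Oe)$ and that $\zz:=\pphi-\VV$ satisfies
\begin{equation}\label{eq:contra}
\E_\VV(\zz)\le\Lambda c_0\eps^2 .
\end{equation}
We show that the last plate is then almost at rest. Below, $o(\cdot)$ refers to $\eps\to0$ with $h$ fixed, and is uniform in $\pphi$.

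\emph{Bodies.} Write $\zz=\curl\zeta$ with $\zeta\in W^{2,r}(\Oe)\subset C(\overline{\Oe})$ and $\zeta=0$ on $\partial B$. On each body $K$ we have $\D\VV=0$, so $\|\D\zz\|_{r,K}\le C\eps^{2/r}$. Korn's inequality provides new polynomials $\chi_K\in\Pol$ with
\begin{equation}\label{eq:body}
\|\zeta-\chi_K\|_{W^{2,r}(K)}\le C\eps^{2/r}.
\end{equation}
The constant is uniform because the bodies are small smooth deformations of fixed Lipschitz domains. Since $\zz$ vanishes on $\partial B$ and on the foot of the post, we can take $\chi_{K_*}=0$ and $\chi_{K_0}$ constant.

\emph{Hinges.} Let $K$ and $K'$ meet at a hinge $P$ of order $j$. By \eqref{eq:body} and the continuity of $\zeta$,
\[
|(\chi_K-\chi_{K'})(P)|\le C\eps^{2/r}.
\]
Let $B_\ell$ be the disc about $P$ whose radius is given by $\ell^{2+r\beta_j}=\eps^2$. Then $\int_{B_\ell}|\D\VV|^r\le C\eps^2$. Hence $\|\D\zz\|_{r,B_\ell}\le C\eps^{2/r}$ by \eqref{eq:phi} and \eqref{eq:contra}.

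Put $r^*=2r/(2-r)$. The scale invariant Korn--Sobolev inequality gives a rigid motion $\zz_P$ with $\|\zz-\zz_P\|_{r^*,B_\ell}\le C\eps^{2/r}$. By \eqref{eq:body} and the Sobolev embedding, the affine field $\zz_P-\curl\chi_K$ obeys the same bound on the quarter disc $K\cap B_\ell$. The same is true for $K'$. Therefore
\[
|\nabla(\chi_K-\chi_{K'})(P)|\le C\ell^{-2/r^*}\eps^{2/r}=C\eps^{2/q_j},\qquad q_j:=r+\frac{2-r}{1+\beta_j}.
\]
Since $\beta>2$, we have $q_j<r+2^{j-1-N}(2-r)$. With the convention $\alpha_{-1}:=\alpha_0$, it follows that in the four-dimensional space $\Pol$
\begin{equation}\label{eq:hinge}
\dist\big(\chi_K-\chi_{K'},\ \R\,|x-P|^2\big)=o(\alpha_{j-1}).
\end{equation}

\emph{Links.} For a link with midpoint $M$, the two functionals
\[
\chi\mapsto\partial_1\chi(M),\qquad\chi\mapsto\chi(M)-\frac{b^2}{64}\Delta\chi
\]
annihilate both $|x-P^+|^2$ and $|x-P^-|^2$. Apply them to the difference of the polynomials of the two bodies joined by the link. By \eqref{eq:hinge}, the values are $o(\alpha_{j-1})$ if the hinges have order $j$.

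We claim that $\chi_{K_j}=o(\alpha_j)$ for all $j$. As $\chi_{K_0}$ is constant, the link at $M_0$ gives the claim for $j=0$. Suppose it holds for $j-1$. Then the four functionals at $M_j$ and $M_j'$ take values $o(\alpha_{j-1})$ on
\[
\chi_{K_j}=a_0+a_1x_1+a_2x_2+a_3|x|^2.
\]
The abscissas of $M_j$ and $M_j'$ differ by $b/2$, so $a_1,a_3=o(\alpha_{j-1})$. Their ordinates differ by $\eta_j$, so $a_0,a_2=o(\alpha_{j-1}/\eta_j)=o(\alpha_j)$. This proves the claim.

\emph{The gap.} From the case $j=N$ and \eqref{eq:body} we get $\|\zz\|_{W^{1,r}(K_N)}=o(\eps)$. Hence the trace of $\zz$ on $[-\frac12,\frac12]\times\{hH\}$ is $o(\eps)$ in $L^1$. On $[-\frac12,\frac12]\times\{\eps\}\subset\partial S_\eps$ we have $\zz=-\VV=-\eps\ee_1$. Integrating across the gap and using \eqref{eq:korn} and \eqref{eq:contra}, we find
\[
\eps-o(\eps)\le\int_{-1/2}^{1/2}\int_\eps^{hH}|\partial_2\zz|\le h^{1/r'}\|\zz\|_{1,r}\le Ch^{1/r'}(\Lambda c_0)^{1/2}\eps .
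\]
Neither this $C$ nor $c_0$ depends on $h$. Fix $h$ so that $Ch^{1/r'}(\Lambda c_0)^{1/2}<\frac12$. Then \eqref{eq:contra} is impossible for small $\eps$, which completes the proof of Proposition \ref{prop}.

\section{The lower bound for \texorpdfstring{$J$}{J}}\label{sec:lower}

We prove Theorem \ref{th:lower} by a gliding hump construction.

\subsection{The pulses}

Let $c_1,C_1$ be the constants of Lemma \ref{lem:rel} for $M=1$, and put $\Lambda:=8(C_1+1)/c_1$. Fix an integer $n$ with
\[
n(r-1)>\beta+1,\qquad n(2-r)>1.
\]
Fix also a smooth nondecreasing function $g_0$ on $[0,\infty)$ with $g_0(t)=t$ near $0$ and $g_0=1$ on $[1,\infty)$.

The flow will be a sum of pulses supported in the intervals $I_k=[t_{k+1},t_k]$, where $t_1=T$ and $t_k\searrow0$. Given $t_k$, an integer $N$ and a small $\eps$, take $\VV$ and $\WW$ from Proposition \ref{prop} and define
\[
t_{k+1}:=s:=\eps^{2(p_0-r)},\qquad a:=s^n,\qquad g(t):=g_0\big(\dist(t,\R\setminus I_k)/s\big)^n .
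\]
The $k$-th pulse is
\[
\vv_k:=a\,g(t)\VV(x),\qquad\ff_k:=\Acc(\vv_k)-\Div\St_0(\D\vv_k).
\]
Its \emph{size} is the largest of the norms listed in Theorem \ref{th:lower}(i). The time factors that occur are $(ag)^\lambda$ with $\lambda\in\{r-1,1,2\}$. Their derivatives of order $i<n\lambda$ are continuous and $O(s^{n\lambda-i})$. By Proposition \ref{prop}(a) and the choice of $n$, the size tends to zero with $\eps$.

We require $s\le t_k/6$, $\eps\le\eps_{k-1}/2$, and that the size be at most $\kappa_k$. Here $\kappa_1>0$ is as small as we wish, and
\[
\kappa_{k+1}:=\min\{\kappa_k/2,\ a\eps^2\}.
\]
Then $\vv:=\sum_k\vv_k$ and $\ff:=\sum_k\ff_k$ converge in all the norms concerned, and these norms are at most $2\kappa_1$. We may assume $|\D\vv|\le1$. Since the pulses do not overlap in time, $\vv$ solves $(P_0(\Omega))$ with zero pressure. This gives part (i) of the theorem.

It remains to choose $N$ and $\eps=\eps_k$, assuming that the pulses with indices $i<k$ are fixed. Take $p_*\in(r,2)$ with $n(p_*-r)<1$, not exceeding the exponent $p_0$ of any of those pulses. Then take $N$ so large that
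\begin{equation}\label{eq:theta}
\theta:=\frac2{p_0'}+2n(r-1)(p_0-r)<\min\Big\{\frac2{r'}+\frac1k,\ \frac2{p_*'}\Big\}.
\end{equation}
This is possible because $p_0\to r$ as $N\to\infty$. Note that $a^{r-1}\eps^2/\alpha_0=\eps^\theta$ and $a\ge\eps^{1/(k(r-1))}$. For $\delta\le\eps^{2/r+2/(k(r-1))}$ we therefore have
\begin{equation}\label{eq:delta}
\delta^r=o(a^r\eps^2),\qquad\delta^{r-1}=o(\eps^\theta).
\end{equation}

We now estimate the drag as $\eps\to0$. The pulses with indices $i>k$ enter only through the bounds on their sizes. All estimates below are uniform with respect to these pulses, to $\delta$ in the stated range, and to the weak solution. Hence $\eps_k$ can be chosen before the remaining pulses are constructed.

\subsection{The interval \texorpdfstring{$[0,t_k]$}{[0,tk]}}

Apply Lemma \ref{lem:rel} on $[0,t_k]$ with
\[
\ww:=ag\WW-a(1-g)\alpha_0\xxi_0,\qquad U=-a\alpha_0 .
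\]
On $[0,t_{k+1}]$ we have $g=0$ and $\|\vv\|_{C^3}\le2a\eps^2$. Thus $\|\ww-\vv\|_{1,\infty}\le Ca\eps$ at all times in $[0,t_k]$, and we may take $M=1$.

\emph{The drag term.} Since $\Oe\subset\Omega$, the field $\uu+U\xxi_0$, extended by zero, is a test function for the equation of $\vv$. Hence $\Res(\uu)=-U\Res(\xxi_0)$. As $\ff$ is bounded near $\partial S$, we have $\int_0^{t_k}\Res(\xxi_0)=J_0^{t_k}(\Omega)+O(\eps)$. Therefore
\[
-UJ_\delta^{t_k}(\Oe)-\int_0^{t_k}\Res(\uu)=a\alpha_0\big(\Delta^{t_k}+O(\eps)\big).
\]

\emph{The inertial terms.} We have $\|\nabla\ww\|_\infty\le Ca=o(1)$. Since $\int|g'|^2\le C/s$ and $n(2-r)>1$,
\[
\|\ww(0)\|_2^2+\int_0^{t_k}\|\Acc(\ww)-\Acc(\vv)\|_2^2\le\frac{Ca^2\eps^2}s=o(a^r\eps^2).
\]
The norm $\|\uu\|_2$ is bounded by \eqref{eq:stab}. Hence \eqref{eq:korn} gives
\[
\|\uu\|_2^2\le C\E_\vv(\uu)\le C\E_\vv(\vb-\vv)+C\E_\vv(\ww-\vv).
\]
By Young's inequality the last line of \eqref{eq:rel} can be absorbed, up to $o(a^r\eps^2)$. Together with \eqref{eq:delta} this yields
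\begin{multline}\label{eq:key}
\frac{c_1}2\int_0^{t_k}\E_\vv(\vb-\vv)\le2C_1\int_0^{t_k}\E_\vv(\ww-\vv)\\
+a\alpha_0\big(\Delta^{t_k}+O(\eps)\big)+o(a^r\eps^2).
\end{multline}

\emph{The energies.} Where $g=1$ we have $\vv=a\VV$ and $\ww=a\WW$. By homogeneity and Proposition \ref{prop}(b),(d), at almost all such times
\[
\E_\vv(\ww-\vv)\le c_0a^r\eps^2,\qquad\E_\vv(\vb-\vv)\ge\Lambda c_0a^r\eps^2 .
\]
The remaining times in $[0,t_k]$ have measure at most $3s\le t_k/2$. There, \eqref{eq:phi} and Proposition \ref{prop}(b) give $\E_\vv(\ww-\vv)\le Ca^r(\eps^2+\alpha_0^r)$. They contribute $o(a^r\eps^2)$ to the integral on the right of \eqref{eq:key}, because
\[
s\,\alpha_0^r=\eps^{2+2(p_0-r)(1-1/p_0)}=o(\eps^2).
\]
Since $c_1\Lambda/4-2C_1=2$, dividing \eqref{eq:key} by $a\alpha_0$ gives
\begin{equation}\label{eq:main}
\Delta^{t_k}\ge(2c_0t_k-o(1))\,\eps^\theta-C\eps .
\end{equation}

\subsection{The interval \texorpdfstring{$[t_k,T]$}{[tk,T]} and the end of the proof}

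On each $I_i$ with $i<k$, use the lifting provided by Proposition \ref{prop}(c) for the $i$-th pulse. The time profile of that pulse vanishes to order $n$ at the endpoints of $I_i$ and is positive between them. By the choice of $p_*$, Lemma \ref{lem:drag} applies with $p=p_*$. As $\delta^{r/2}\le\eps$, we obtain from \eqref{eq:theta}
\[
|\Delta^T-\Delta^{t_k}|\le C\eps^{2/p_*'}=o(\eps^\theta).
\]
Theorem \ref{th:upper} on the undeformed domain and \eqref{eq:delta} give
\[
|J_\delta(\Omega)-J_0(\Omega)|\le C\delta^{r-1}=o(\eps^\theta).
\]
Combine these estimates with \eqref{eq:main}, and recall that $\theta<1$ and $\theta<2/r'+1/k$. For all sufficiently small $\eps$,
\[
J_\delta(\Oe)-J_\delta(\Omega)\ge c_0t_k\eps^\theta\ge\eps^{\frac2{r'}+\frac1k}.
\]
Taking such an $\eps$ as $\eps_k$ completes the induction and the proof of Theorem \ref{th:lower}.

\section{Conclusion}

For the planar power law with $1<r<2$, the optimal H\"older exponent of the drag at flows satisfying Assumption \ref{asm} is $2(r-1)/r$. A bound on the velocity gradient, even together with small data, therefore does not allow the shape gradient of \cite{SS} to be extended to this law. The obstruction comes from the zones where the shear rate vanishes, and it reappears in the Carreau approximations as a growth of the difference quotients.

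The lower bound is proved for one geometry, along a sequence of deformations, and with a force of finite smoothness. We do not know the optimal exponent for $C^\infty$ forces, or for globally bounded forces when $r\le\frac43$. The example does not exclude shape differentiability for a fixed shear-thinning law with finite zero-shear viscosity.

\end{document}
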